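# Online L♮-Convex versus Submodular Minimization: Regret and the Doubling Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online submodular minimization can be carried from the unit hypercube to the integer lattice in two ways. One may require the costs to be L♮-convex, or only to be submodular with respect to the componentwise maximum and minimum. We ask how much regret the stronger assumption saves, and we answer this up to absolute constants for every bounded L♮-convex set $\mathcal K$ and every horizon $T$. For costs in $[0,1]$ and full information, the minimax regret is $\Theta(\min\{T,\sqrt{T\log|\mathcal K|}\})$ for submodular costs. For L♮-convex costs it is $\Theta(\min\{T,\sqrt{T\log\sigma}\})$, where $\sigma=|\mathcal K+\mathcal K|/|\mathcal K|$. Discrete midpoint convexity thus replaces the cardinality of the domain by its doubling constant. We also give a polynomial-time algorithm that attains the first rate on every finite distributive lattice. We apply the results to pricing and shift scheduling.

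## 1 Introduction

Many repeated decisions, such as prices, order quantities and staffing levels, are integer vectors whose cost is revealed only afterwards. For binary decisions with submodular costs, Hazan and Kale [11] obtained the optimal regret in polynomial time. Yokoyama, Ito, Matsuoka, Kimura and Yokoo [18] moved this problem to the integer lattice by taking both the domain and the costs to be L♮-convex. They gave a regret bound of $O(\hat LN\sqrt{dT})$ in terms of the Lipschitz constant $\hat L$, the width $N$ and the dimension $d$, with a matching lower bound on boxes.

An L♮-convex set is also a distributive lattice, so it carries a second and larger class of costs, the submodular functions. The difference is visible in one dimension, where L♮-convex functions are convex and submodular functions are arbitrary. This raises a question: *on a given domain, what does the player gain from knowing that the costs are L♮-convex and not merely submodular?*

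The gain turns out to be at most a factor $O(\sqrt{\log(N+1)})$. Bounds with logarithmic slack therefore cannot detect it, and both minimax regrets have to be determined up to constants.

### 1.1 Contributions

Table 1 collects the notation. We assume full information and normalize costs to $[0,1]$. For costs in $[-M,M]$, all regrets are multiplied by $2M$.

**Table 1.** Notation

| Parameter | Meaning |
|---|---|
| $\mathcal K\subseteq\mathbb Z^d$ | Finite L♮-convex set with at least two points |
| $\overline{\mathcal K}$ | Convex hull of $\mathcal K$ |
| $N$ | $\ell_\infty$-diameter of $\mathcal K$ |
| $\sigma$ | Doubling constant $\lvert\mathcal K+\mathcal K\rvert/\lvert\mathcal K\rvert$ |
| $\Delta$ | Largest number of points of $\mathcal K$ in a cube $z+\{0,1\}^d$ |

Our results are the following.

- For submodular costs, an algorithm running in time polynomial in $d$, $N$ and $T$ achieves (Theorem 1)
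$$\mathbf E[R_T]\le 7\sqrt{T\ln|\mathcal K|}.$$
- For L♮-convex costs, a second algorithm achieves (Theorem 2)
$$\mathbf E[R_T]\le 115\sqrt{T\ln\sigma}.$$
Since $\sigma\le 2^d$, this is always $O(\sqrt{dT})$, whatever $N$ and $\hat L$ are.
- Both bounds are tight up to absolute constants on every $\mathcal K$, whenever they are below the trivial bound $T$ (Theorem 3).
- We have $\sigma\le\Delta\le\sigma^3$. Hence online L♮-convex minimization on $\mathcal K$ has the same regret, up to constants, as online submodular minimization on the largest intersection of $\mathcal K$ with a unit cube.

The second algorithm enumerates $\mathcal K$ and does not run in polynomial time. For L♮-convex costs, the first algorithm is within a factor $O(\sqrt{\log(N+1)})$ of optimal. Table 2 compares the bounds.

**Table 2.** Regret bounds on a general domain, for $T\ge\log|\mathcal K|$

| Costs | Earlier upper bounds | This paper |
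|---|---|---|
| Submodular | $O(\sqrt{T\log\lvert\mathcal K\rvert})$, enumerating $\mathcal K$ | $\Theta(\sqrt{T\log\lvert\mathcal K\rvert})$, in polynomial time |
| L♮-convex | The above, $O(\hat LN\sqrt{dT})$ and $O(\sqrt{dT\log T})$ | $\Theta(\sqrt{T\log\sigma})$ |

### 1.2 Related Work

The closest works are [11] and [18], whose lower bounds concern cubes and boxes. Exponential weights gives $O(\sqrt{T\log|\mathcal K|})$ for arbitrary bounded costs [5], and its continuous version gives $O(\sqrt{dT\log T})$ for bounded convex costs [3]. Li et al. [13] bound the regret for piecewise linear costs by the number of changes of the active region. That parameter depends on the cost sequence, whereas ours depend only on the domain.

Our first algorithm is a perturbed leader method, analyzed by shifting the noise as in Kalai and Vempala [12] and Dudík et al. [8]. Hazan and Kale [11] used a perturbed leader on the cube and obtained $O(d\sqrt T)$. Barvinok and Samorodnitsky [1] relate maxima of exponentially tailed weights to the logarithm of a cardinality. The new ingredient here is the choice of the features that carry the noise.

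Our second algorithm combines online chaining [10], mirror descent on layered flows [19] and a second-order correction [17, 6]. The sizes of its layers are controlled by Bukh's inequality for sums of dilates [4].

Linial and Saks [14] proved that every finite poset has an element whose share of the ideals is bounded away from $0$ and $1$. Together with the Littlestone dimension bound of [2], this already yields the lower bound for submodular costs. That argument uses step functions of one coordinate, which in general are not L♮-convex when $N>1$. Lemma 7 takes its place.

## 2 Preliminaries and Problem Statement

A set $\mathcal K\subseteq\mathbb Z^d$ is *L♮-convex* if it contains $\lceil (x+y)/2\rceil$ and $\lfloor (x+y)/2\rfloor$ whenever it contains $x$ and $y$. Such a set is closed under the componentwise maximum $\vee$ and minimum $\wedge$. A function $f$ on $\mathcal K$ is *L♮-convex* if, for all $x,y\in\mathcal K$,
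$$f(x)+f(y)\ge f(\lceil (x+y)/2\rceil)+f(\lfloor (x+y)/2\rfloor).$$
It is *submodular* if $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$ for all $x,y\in\mathcal K$.

### 2.1 The Two Online Problems

In round $t$ the player selects $z_t\in\mathcal K$, pays $f_t(z_t)$, and receives an evaluation oracle for $f_t:\mathcal K\to[0,1]$. The sequence of costs is fixed in advance. The regret is
$$R_T=\sum_{t=1}^Tf_t(z_t)-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u).$$
We write $\mathcal R^{\rm sub}_T(\mathcal K)$ and $\mathcal R^{\natural}_T(\mathcal K)$ for the least worst-case expected regret of a randomized player against submodular and L♮-convex costs, respectively.

### 2.2 Slacks and the Convex Extension

Let $V=\{0,1,\dots,d\}$, and put $x_0=0$ for $x\in\mathbb R^d$. An *arc* is an ordered pair of distinct elements of $V$. For $i,j\in V$, define
$$\gamma_{ij}=\max_{z\in\mathcal K}(z_i-z_j),\qquad s_{ij}(x)=\gamma_{ij}-x_i+x_j .$$
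We call $s_{ij}(x)$ the *slack* of the arc $(i,j)$. Both $\gamma$ and $s(x)$ satisfy the triangle inequality. If some $z_i-z_j$ with $i\ne j$ is constant on $\mathcal K$, one coordinate can be deleted. We therefore assume $\gamma_{ij}+\gamma_{ji}\ge1$ for $i\neq j$.

We use the following standard facts [15, Chapters 5 and 7].

- **(F1)** $\overline{\mathcal K}=\{x: s_e(x)\ge0\text{ for all arcs }e\}$ and $\mathcal K=\overline{\mathcal K}\cap\mathbb Z^d$. A vector indexed by $W\ni 0$ with nonnegative slacks inside $W$ extends to a point of $\overline{\mathcal K}$, by $x_i=\min_{j\in W}(x_j+\gamma_{ij})$.
- **(F2)** L♮-convex functions are submodular, and the converse holds if $\mathcal K\subseteq\{0,1\}^d$. A convex function of $z_i-z_j$ is L♮-convex.
- **(F3)** Let $\tau$ be uniform on $[0,1)$. For $x\in\overline{\mathcal K}$ we have $\lfloor x+\tau\mathbf 1\rfloor\in\mathcal K$. If $f$ is L♮-convex, then $\hat f(x)=\mathbf E[f(\lfloor x+\tau\mathbf 1\rfloor)]$ is a convex extension of $f$.

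### 2.3 Cells and the Doubling Constant

The *cell* at $z\in\mathcal K$ is $D_z=\{x\in\{0,1\}^d:z+x\in\mathcal K\}$. The points of $\mathcal K$ in any unit cube lie in $z+D_z$, where $z$ is their componentwise minimum. Hence $\Delta=\max_z|D_z|$. We write $\lambda\cdot\mathcal K=\{\lambda z:z\in\mathcal K\}$.

**Lemma 1.** *For every integer $k\ge1$, we have $|\mathcal K+2^k\cdot\mathcal K|\le\sigma^{3k}|\mathcal K|$. Moreover,*
$$1<\sigma\le\Delta\le\sigma^3\qquad\text{and}\qquad|\mathcal K|\le\sigma^{3\lceil\log_2(N+1)\rceil}.$$

*Proof.* The first inequality is [4, Theorem 15] with $\lambda=2$. It passes from $\mathbb Z$ to $\mathbb Z^d$ through a linear map that is injective on the sets involved.

The map $y\mapsto(\lfloor y/2\rfloor,\,y\bmod 2)$ is a bijection from $\mathcal K+\mathcal K$ onto $\{(z,x):z\in\mathcal K,\ x\in D_z\}$. So $\sigma$ is the average size of a cell, and $\sigma\le\Delta$. Also $\sigma>1$, because $|\mathcal K+\mathcal K|\ge2|\mathcal K|-1$.

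Suppose that the points of $B\subseteq\mathcal K$ are distinct modulo $2^k$. Then the sets $u+2^k\cdot\mathcal K$ for $u\in B$ are disjoint, so $|B|\le\sigma^{3k}$. Apply this to $B=z+D_z$ with $k=1$, and to $B=\mathcal K$ with $k=\lceil\log_2(N+1)\rceil$. ∎

## 3 Upper Bound on Regret

### 3.1 Submodular Costs

We identify $\mathcal K$ with the lattice of lower ideals of a poset $P$ with at most $dN$ elements. Its elements are the pairs $(i,v)$ with $\min_{\mathcal K}z_i<v\le\max_{\mathcal K}z_i$, and $(j,v')\preceq(i,v)$ if $v'\le v-\gamma_{ij}$. The point $z$ corresponds to the ideal $\{(i,v):v\le z_i\}$. The rest of this subsection applies to any finite poset, and hence to any finite distributive lattice.

For an ideal $I$, let
$$\Phi(I)=\bigl(\chi_{\max I},\ \chi_{\min(P\setminus I)}\bigr)\in\{0,1\}^P\times\{0,1\}^P .$$
This vector marks the elements that can be removed from $I$ and those that can be added to it.

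Every coordinate of $\Phi$ is supermodular. Indeed,
$$\mathbb I[a\in\max I]=\mathbb I[a\in I]-\mathbb I[I\text{ contains some }b\succ a],$$
which is a modular function minus a submodular one. The same argument applies to the complement of $I$.

> **Algorithm 1** (Perturbed Leader on Extremal Elements). Parameter: $\eta>0$.
> 1. Draw $\xi\in\mathbb R_+^P\times\mathbb R_+^P$ once, with independent exponential entries of mean $1$.
> 2. In round $t$, play the ideal $I_t$ minimizing $\eta\sum_{r<t}f_r(I)-\langle\xi,\Phi(I)\rangle$.

The minimizer is almost surely unique, because $\Phi$ is injective. The objective is submodular, so it can be minimized over the ideals with polynomially many evaluations and arithmetic operations [16, Section 49.3].

The next lemma shows that a change of the noise of total size $2$ offsets any submodular cost.

**Lemma 2.** *Let $f$ be submodular with values in $[0,1]$, and let $I$ be an ideal. There is a vector $v\ge0$ with $\|v\|_1\le2$ such that $I$ minimizes both $-\langle v,\Phi\rangle$ and $f-\langle v,\Phi\rangle$.*

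*Proof.* Let $A=\min(P\setminus I)$. For $U\subseteq A$, put
$$h(U)=\min\{f(J)-f(I):J\supseteq I\text{ is an ideal},\ J\cap A\subseteq U\}.$$
Every ideal strictly containing $I$ meets $A$, so $h(\emptyset)=0$. The function $h$ is nonincreasing and at least $-1$. It is also submodular: if $J$ and $J'$ are feasible for $U$ and $U'$, then $J\cup J'$ and $J\cap J'$ are feasible for $U\cup U'$ and $U\cap U'$.

Enumerate $A$ as $a_1,a_2,\dots$ and set
$$\beta(a_r)=h(\{a_1,\dots,a_{r-1}\})-h(\{a_1,\dots,a_r\}),$$
as in the greedy algorithm [9]. Then $\beta\ge0$ and $\beta(A)\le1$, and submodularity gives $h(U)\ge-\beta(U)$. Thus
$$f(J)-f(I)\ge-\beta(J\cap A)\qquad\text{for all ideals }J\supseteq I.$$
Reversing the order and taking complements gives a vector $\alpha\ge0$ on $\max I$, of total weight at most $1$, such that
$$f(J)-f(I)\ge-\alpha((\max I)\setminus J)\qquad\text{for all ideals }J\subseteq I.$$

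Let $v=(\alpha,\beta)$, extended by zeros. It is supported on coordinates where $\Phi(I)=1$. Hence every ideal $J$ satisfies
$$\langle v,\Phi(I)-\Phi(J)\rangle\ge\alpha((\max I)\setminus J)+\beta(J\cap A)\ge0 .$$
This proves the first assertion. It also shows that the submodular function $g=f-\langle v,\Phi\rangle$ satisfies $g(J)\ge g(I)$ whenever $J$ is comparable with $I$. For arbitrary $J$, we then have $g(J)+g(I)\ge g(J\cup I)+g(J\cap I)\ge2g(I)$. ∎

**Lemma 3.** *For every $t$, we have $\Pr[I_{t+1}\ne I_t]\le2\eta$.*

*Proof.* Let $\Omega_t(I)$ be the set of $\xi\ge0$ for which $I$ minimizes the objective of round $t$. Take $v$ from Lemma 2 for $f_t$ and $I$. Then
$$\Omega_t(I)+\eta v\subseteq\Omega_t(I)\cap\Omega_{t+1}(I).$$
Translation by $\eta v$ multiplies the probability of a subset of the orthant by $e^{-\eta\|v\|_1}$. Therefore $\Pr[I_t=I_{t+1}=I]\ge e^{-2\eta}\Pr[I_t=I]$. Sum over $I$. ∎

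**Theorem 1.** *For submodular costs, Algorithm 1 with $\eta=\sqrt{3\ln|\mathcal K|/T}$ satisfies $\mathbf E[R_T]\le7\sqrt{T\ln|\mathcal K|}$. In expectation, it changes its decision at most $4\sqrt{T\ln|\mathcal K|}$ times.*

*Proof.* Distinct subsets of an antichain generate distinct ideals. Hence every antichain $A$ has $2^{|A|}\le|\mathcal K|$, and
$$\mathbf E\bigl[e^{\langle\xi,\Phi(I)\rangle/2}\bigr]=2^{\|\Phi(I)\|_1}\le|\mathcal K|^2.$$
Summing over $I$ and applying Jensen's inequality gives $\mathbf E[\max_I\langle\xi,\Phi(I)\rangle]\le6\ln|\mathcal K|$.

The be-the-leader inequality [12], which follows by induction on $T$, gives
$$\eta\sum_{t=1}^T f_t(I_{t+1})-\langle\xi,\Phi(I_1)\rangle\le\min_I\Bigl(\eta\sum_{t=1}^Tf_t(I)-\langle\xi,\Phi(I)\rangle\Bigr)\le\eta\min_I\sum_{t=1}^Tf_t(I).$$
With Lemma 3, we obtain $\mathbf E[R_T]\le2\eta T+6\ln|\mathcal K|/\eta=4\sqrt{3T\ln|\mathcal K|}$. The expected number of changes is at most $2\eta T$. ∎

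### 3.2 L♮-Convex Costs

For convex costs, the best decision $u$ can be approximated by a uniform point of the shrunken copy $(1-\delta)u+\delta\cdot\mathcal K$. By Lemma 1, such a copy fills a large part of the union of all copies, for suitable $\delta$. A single value of $\delta$ would leave a logarithm of $T$ in the bound, so we use all scales together. The following lemma controls the error at each scale without a Lipschitz assumption.

**Lemma 4.** *Let $u\in\mathcal K$ minimize $\sum_tf_t$. Let $p=(1-\delta)u+\delta z$, where $z\in\mathcal K$ and $\delta\in[0,1]$. Then $\sum_t(\hat f_t(p)-f_t(u))^2\le2\delta T$.*

*Proof.* Put $a_t=\hat f_t(p)-f_t(u)\in[-1,1]$. Convexity gives $a_t\le\delta$. By (F3), $\sum_t\hat f_t(p)$ is an average of values of $\sum_tf_t$, so $\sum_ta_t\ge0$. Therefore $\sum_ta_t^2\le\sum_t|a_t|\le2\sum_t\max\{a_t,0\}\le2\delta T$. ∎

Put $\rho=\ln\sigma$. If $T<2\rho$, every player has regret at most $T\le\sqrt{2\rho T}$, so assume $T\ge2\rho$. Set
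$$m=\lfloor\log_2(T/\rho)\rfloor,\qquad\delta_0=1,\qquad\delta_k=\frac1{2^k+1},\qquad\eta_k=\frac12\sqrt{\frac{2^k\rho}T}\qquad(1\le k\le m).$$
Then $\delta_k\le2^{-k}$ and $\eta_k\le1/2$. Define the layers
$$S_k=\{(1-\delta_k)u+\delta_kz:u,z\in\mathcal K\}\subseteq\overline{\mathcal K}.$$
We have $S_0=\mathcal K$, and $|S_k|\le\sigma^{3k}|\mathcal K|$ by Lemma 1.

Let $\mathcal Q$ be the polytope of tuples $q=(q_1,\dots,q_m)$ with the following properties.

- Each $q_k$ is a distribution on $S_{k-1}\times S_k$.
- The first marginal of $q_1$ is uniform.
- For $k<m$, the second marginal of $q_k$ equals the first marginal of $q_{k+1}$.

Write $\mathrm{Div}(q,q')=\sum_k\mathrm{KL}(q_k\|q'_k)/\eta_k$ and $g_t(x,x')=\hat f_t(x')-\hat f_t(x)$. Define the corrected cost
$$L_t(q)=\sum_{k=1}^m\langle q_k,\ g_t+\eta_kg_t^2\rangle .$$

> **Algorithm 2** (Mirror Descent on Sums of Dilates). Start from $q^1\in\mathcal Q$ with every $q^1_k$ uniform. For $t=1,\dots,T$:
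> 1. Draw $x_t$ from the second marginal of $q^t_m$, and $\tau$ uniformly from $[0,1)$.
> 2. Play $z_t=\lfloor x_t+\tau\mathbf 1\rfloor$ and observe $f_t$.
> 3. Set $q^{t+1}=\operatorname{argmin}_{q\in\mathcal Q}\{L_t(q)+\mathrm{Div}(q,q^t)\}$.

**Theorem 2.** *For L♮-convex costs, Algorithm 2 satisfies $\mathbf E[R_T]\le115\sqrt{T\ln\sigma}$.*

*Proof.* We use the Gibbs variational inequality, followed by $e^{-x-x^2}\le1-x$ for $|x|\le1/2$. For each $k$, they give
$$\langle q^{t+1}_k,g_t+\eta_kg_t^2\rangle+\frac{\mathrm{KL}(q_k^{t+1}\|q^t_k)}{\eta_k}\ \ge\ -\frac1{\eta_k}\ln\bigl\langle q^t_k,e^{-\eta_kg_t-\eta_k^2g_t^2}\bigr\rangle\ \ge\ \langle q_k^t,g_t\rangle .$$
All iterates have full support. The optimality condition of Step 3 therefore gives, for every $q^*\in\mathcal Q$,
$$L_t(q^{t+1})+\mathrm{Div}(q^{t+1},q^t)\le L_t(q^*)+\mathrm{Div}(q^*,q^t)-\mathrm{Div}(q^*,q^{t+1}).$$
Combining the two inequalities and summing over $t$, we get
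$$\sum_{t}\sum_k\langle q^t_k-q^*_k,g_t\rangle\le\mathrm{Div}(q^*,q^1)+\sum_k\eta_k\sum_t\langle q_k^*,g_t^2\rangle.\tag{1}$$

Let $u$ minimize $\sum_tf_t$. Put $p_k=(1-\delta_k)u+\delta_kZ_k$, where $Z_0,\dots,Z_m$ are independent and uniform on $\mathcal K$. Let $q^*_k$ be the law of $(p_{k-1},p_k)$. Then $q^*\in\mathcal Q$, and $q^*_k$ is uniform on $|\mathcal K|^2$ pairs. Hence
$$\mathrm{KL}(q_k^*\|q_k^1)=\ln\frac{|S_{k-1}||S_k|}{|\mathcal K|^2}\le6k\rho .$$
By Lemma 4,
$$\sum_t\langle q_k^*,g_t^2\rangle\le4(\delta_{k-1}+\delta_k)T\le12\cdot2^{-k}T.$$

Because the marginals match, the sum over $k$ on the left of (1) telescopes to $\mathbf E[f_t(z_t)]-\mathbf E[\hat f_t(p_m)]$. Moreover $\hat f_t(p_m)\le f_t(u)+\delta_m$, and $\delta_mT\le2\rho\le\sqrt{2\rho T}$. Thus
$$\mathbf E[R_T]\le\sqrt{2\rho T}+\sum_{k\ge1}(12k+6)2^{-k/2}\sqrt{\rho T}\le115\sqrt{\rho T}.\qquad∎$$

## 4 Lower Bound on Regret

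The adversary hides a random point $X$ and uses only the costs $\max\{0,1-s_e(z)/a\}$ with $a$ a positive integer. These are L♮-convex by (F2) and take values in $[0,1]$. In this section, entropies and logarithms have base $2$, and $\mathrm{sd}$ denotes standard deviation.

A *circulation* is a nonnegative weighting $\varphi$ of the arcs with equal inflow and outflow at every element of $V$. For a circulation, $\sum_e\varphi_es_e(x)$ does not depend on $x$. This is what prevents the player from exploiting the costs above.

**Definition 1.** A finitely supported random point $X\in\overline{\mathcal K}$, or its law, is *$c$-spread* if there are a circulation $\varphi\neq0$ and positive integers $a_e$, for $e$ in its support, such that $s_e(X)\le a_e$ almost surely and
$$\sum_e\varphi_e\,\mathrm{sd}(s_e(X))\ge c\sum_e\varphi_ea_e .$$

**Lemma 5.** *Let $B\subseteq\overline{\mathcal K}$ be finite, with $b=\log|B|>0$. If every distribution on $B$ of entropy at least $3b/4$ is $c$-spread, then*
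$$\mathcal R^\natural_T(\mathcal K)\ge\frac{c^2}4\min\{T,\sqrt{bT}\}.$$

*Proof.* Draw $X$ uniformly from $B$, and put $\varepsilon=\min\{1,\frac12\sqrt{b/T}\}$. Let $\nu_t$ be the law of $X$ given the arcs drawn before round $t$. If $H(\nu_t)<3b/4$, set $f_t=0$.

Otherwise call the round *active*. Take $\varphi$ and $a$ from Definition 1 for $\nu_t$, and scale $\varphi$ so that $\sum_e\varphi_ea_e=1$. Draw an arc $e$ with probability
$$p_e(X)=\varphi_e\bigl(a_e+\varepsilon(s_e(X)-\mathbf E_{\nu_t}[s_e])\bigr),$$
and set $f_t(z)=\max\{0,1-s_e(z)/a_e\}$. The numbers $p_e(X)$ are nonnegative. They sum to $1$, because $\omega=\sum_e\varphi_es_e(x)$ is constant in $x$. The whole sequence is generated independently of the player.

Condition on the past in an active round. The arc $e$ then has probability $\varphi_ea_e$, so every decision has expected cost at least $1-\omega$.

As comparator take $Z=\lfloor X+\tau\mathbf 1\rfloor\in\mathcal K$, with $\tau$ independent of everything else. Given $X$, the slack $s_e(Z)$ has mean $s_e(X)$ and equals its floor or ceiling. In particular $s_e(Z)\le a_e$. The expected cost of $Z$ is therefore
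$$1-\sum_e\frac{\mathbf E_{\nu_t}[p_es_e]}{a_e}=1-\omega-\varepsilon\sum_e\frac{\varphi_e\mathrm{Var}_{\nu_t}(s_e)}{a_e}\le1-\omega-\varepsilon c^2,$$
where the last step is the Cauchy–Schwarz inequality.

It remains to count the active rounds. We bound relative entropy by the $\chi^2$-divergence and use $\mathrm{Var}_{\nu_t}(s_e)\le a_e^2/4$. The information about $X$ revealed in one round is then at most
$$\frac{\varepsilon^2}{\ln2}\sum_e\frac{\varphi_e\mathrm{Var}_{\nu_t}(s_e)}{a_e}\le\frac{\varepsilon^2}2 .$$
Hence $\mathbf E[b-H(\nu_t)]\le T\varepsilon^2/2\le b/8$. By Markov's inequality, each round is active with probability at least $1/2$. The expected regret is thus at least $T\varepsilon c^2/2$. ∎

We construct $B$ in two cases. In the first, $\mathcal K$ contains a cube of large dimension, and we use an inscribed box adapted to the slacks.

**Lemma 6.** *Let $W\subseteq[d]$ have size $w\ge1$. Suppose that, for some $z$, we have $z+\chi_U\in\mathcal K$ for all $U\subseteq W$. Then $\mathcal R^\natural_T(\mathcal K)\ge2^{-10}\min\{T,\sqrt{wT}\}$.*

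*Proof.* We use only the coordinates in $W$ and the arcs inside $W\cup\{0\}$. By (F1), every $x\in\mathbb R^W$ with nonnegative slacks extends to a point of $\overline{\mathcal K}$.

For $i\in W$, let $r_i(x)$ be the least slack of an arc entering or leaving $i$. At the center $x^\circ$ of the given cube, all slacks are at least $1/2$. The concave function $\sum_{i\in W}\ln r_i(x)$ therefore has a maximizer $x^*$ at which all slacks are positive. Write $r_i=r_i(x^*)$.

Zero is a supergradient at $x^*$. So there are distributions $\pi_i$, each supported on the arcs at $i$ with slack $r_i$, such that $\sum_i\sum_e\pi_i(e)\nabla s_e/r_i=0$. This says that
$$\varphi_e=\sum_{i\in W}\pi_i(e)/r_i$$
is a circulation. The constant $\sum_e\varphi_es_e$ equals $w$, by evaluation at $x^*$. Evaluating it at $x^\circ$ gives $\sum_e\varphi_e\le2w$. With $a_e=\lceil2s_e(x^*)\rceil$, we obtain $\sum_e\varphi_ea_e\le4w$.

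Let $B$ consist of the $2^w$ points with coordinates $X_i=x_i^*+r_i(Y_i-\frac12)$, for $Y\in\{0,1\}^W$. Each slack $s_e(X)$ lies in $[0,2s_e(x^*)]$.

Suppose that $Y$ is random with $H(Y)\ge3w/4$, and put $Y_0=0$. For an arc $e$ at $i$, let $j$ denote its other end. Apply the chain rule in a uniformly random order of $W$, with $0$ placed first. Since $j$ precedes $i$ with probability at least $1/2$,
$$H(Y)\le\sum_{i}\sum_e\pi_i(e)\,\frac{1+H(Y_i\mid Y_j)}2 .$$
Hence $\sum_i\sum_e\pi_i(e)H(Y_i\mid Y_j)\ge w/2$.

A bit with mean $p$ has entropy at most $2\sqrt{p(1-p)}$. Consequently
$$\mathrm{sd}(s_e(X))\ge r_i\,\mathbf E[\mathrm{sd}(Y_i\mid Y_j)]\ge r_iH(Y_i\mid Y_j)/2 .$$
It follows that $\sum_e\varphi_e\,\mathrm{sd}(s_e(X))\ge w/4$. So $X$ is $\frac1{16}$-spread, and Lemma 5 applies. ∎

For the second case, translate $\mathcal K$ so that $D=D_0$ is a largest cell. Then $\gamma\ge0$. Put $\kappa=\log\Delta\ge1$. By (F1), $D$ consists of the characteristic vectors of the ideals of the poset
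$$Q=\{i\in[d]:\gamma_{i0}\ge1\},\qquad j\preceq i\iff\gamma_{ij}=0 .$$
Let $w$ be the size of a largest antichain of $Q$. We show that, when $w$ is small, a distribution of high entropy on $D$ is either spread or leads to a cell larger than $D$.

**Lemma 7.** *Let $n=2^{10}$, and suppose that $w\le\kappa/92$. Then every random point $X\in D$ with $H(X)\ge3\kappa/4$ is $\frac1{3n}$-spread.*

*Proof.* Put $\mu_i=\mathbf E[X_i]$. Call an arc $(i,j)$ inside $Q$ *long* if
$$\gamma_{ij}=0\qquad\text{and}\qquad 1/n\le\mu_j-\mu_i\le1/2.$$
The slack of a long arc is the bit $X_j-X_i$, whose standard deviation is at least $1/n$. Give each arc $e$ the length $\gamma_e-\mathbb I[e\text{ is long}]$.

*Step 1: a negative cycle proves the lemma.* Suppose that a simple directed cycle contains $L$ long arcs and has $\sum_e\gamma_e<L$. Replace each maximal run of its other arcs by a single arc. By the triangle inequality, this does not increase $\sum_e\gamma_e$. The new cycle has at most $2L$ arcs.

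Take $\varphi=1$ on this cycle and $a_e=\gamma_e+1\ge s_e(X)$. Then $\sum_e\varphi_ea_e\le3L$ and $\sum_e\varphi_e\,\mathrm{sd}(s_e(X))\ge L/n$, as required.

From now on we assume that there is no negative cycle, and derive a contradiction.

*Step 2: a new base point.* Shortest-path distances give an integer vector $z$ with $z_0=0$ such that $z_i-z_j$ is at most the length of $(i,j)$ for every arc. Thus $z\in\mathcal K$, and $s_e(z)\ge1$ on long arcs.

Let $y=\lfloor z/2\rfloor$, which lies in $\mathcal K$ because $0\in\mathcal K$. Call an arc *tight* if its slack at $y$ is zero. If $z_i\equiv z_j\pmod2$, then $s_{ij}(y)=(\gamma_{ij}+s_{ij}(z))/2$. Therefore
$$z_i\equiv z_j \!\!\pmod 2\ \text{ and }(i,j)\text{ tight}\quad\Longrightarrow\quad\gamma_{ij}=0\text{ and }(i,j)\text{ is not long}.\tag{2}$$

For $U\subseteq V$, call $x\in\{0,1\}^U$ *admissible* if $x_i\le x_j$ for every tight arc $(i,j)$ inside $U$. Here we allow $x_0=1$. Tightness is transitive, so every admissible vector extends to an admissible vector on $V$.

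An admissible $x$ on $V$ gives the point $y+x-x_0\mathbf 1$ of $\mathcal K$. For each value of $x_0$, these points are distinct and lie in one unit cube. Hence
$$\text{every }U\subseteq V\text{ has at most }2\Delta\le2^{2\kappa}\text{ admissible vectors}.\tag{3}$$

*Step 3: a coarse observation of $X$.* Put $k=n^2$. By Dilworth's theorem, $Q$ can be partitioned into $w$ chains. The means $\mu_i$ are monotone along a chain. So we can cut each chain into at most $2k$ consecutive pieces, on each of which $\mu_i$ varies by at most $1/(2k)$. On any piece, $X$ is nonconstant with probability at most $1/(2k)$.

Let $Y$ record, for each piece, whether $X$ is all zero, all one or nonconstant on it. Each chain allows at most $4k+1<2^{23}$ records. Therefore
$$H(X\mid Y)\ge3\kappa/4-23w\ge\kappa/2.\tag{4}$$

Define the *status* $\theta_i(Y)$ to be $0$ or $1$ if $X_i$ almost surely takes that value given $Y$, and $*$ otherwise. The status $*$ occurs only in nonconstant pieces, so
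$$\Pr[\theta_i=*]\le\frac1{2k},\qquad\mu_i-\frac1{2k}\le\Pr[\theta_i=1]\le\mu_i.\tag{5}$$
If $\gamma_{ij}=0$, then $X_i\le X_j$ always, and so $\theta_i\le\theta_j$ in the order $0<*<1$.

*Step 4: sets with no tight arcs between them.* Draw independent copies $Y^1,\dots,Y^k$ of $Y$. For $i\in Q$, let $\ell_i$ be the number of indices $r$ with $\theta_i(Y^r)=1$, and let $b_i=\lfloor n\mu_i\rfloor$. Give $i$ the label
$$\bigl(z_i\bmod2,\quad b_i\bmod2,\quad\mathbb I[\mu_i>1/2],\quad\ell_i-nb_i\bigr).$$
Independently draw $\Lambda$ uniformly from $\{0,1\}^3\times\{-2n,\dots,2n-1\}$, a set of size $32n$. Let $U_r$ consist of the elements with label $\Lambda$ whose status is $*$ in $Y^r$ and in no other copy. The sets $U_1,\dots,U_k$ are disjoint.

We claim that no tight arc $(i,j)$ has $i\in U_r$ and $j\in U_{r'}$ with $r\ne r'$. Suppose that one does. By (2), it has $\gamma_{ij}=0$ and is not long. The third entry of the label gives $0\le\mu_j-\mu_i\le1/2$, so $\mu_j-\mu_i<1/n$. The second entry then gives $b_i=b_j$, and the fourth gives $\ell_i=\ell_j$.

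On the other hand, $\theta_i\le\theta_j$ in every copy. In copy $r$ we have $\theta_i=*$ and $\theta_j\neq *$, which forces $\theta_j=1$. Hence $\ell_j>\ell_i$, and the claim follows.

Let $D|_U$ denote the projection of $D$ onto the coordinates in $U$. By (2), every vector of $D|_{U_r}$ is admissible. By the claim, any choice of one such vector for each $r$ is admissible on $\bigcup_rU_r$. So (3) yields
$$\sum_{r=1}^k\log\bigl|D|_{U_r}\bigr|\le2\kappa.\tag{6}$$

*Step 5: each set carries much entropy.* Fix $r$, condition on $Y^r$, and let $i$ have status $*$ in $Y^r$. By (5), it has status $*$ in another copy with probability at most $1/2$.

The variable $\ell_i$ is binomial, with mean in $[k\mu_i-3/2,\ k\mu_i]$ and variance at most $n^2/4$. By Chebyshev's inequality, it differs from its mean by less than $n$ with probability at least $3/4$. In that event $-2n\le\ell_i-nb_i<2n$, because $nb_i\le k\mu_i<nb_i+n$. Therefore
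$$\Pr[i\in U_r\mid Y^r]\ge\frac14\cdot\frac1{32n}=\frac1{128n}.$$

Shearer's inequality [7] states the following. If a random set $U$, independent of a random vector $X'$, contains each nonconstant coordinate with probability at least $q$, then $\mathbf E_U[H(X'_U)]\ge qH(X')$.

Apply it with $X'$ distributed as $X$ given $Y=Y^r$, and note that $H(X'_{U})\le\log|D|_{U}|$ for every $U$. Averaging over $Y^r$ and using (4), we get
$$\mathbf E\bigl[\log\bigl|D|_{U_r}\bigr|\bigr]\ge\frac{H(X\mid Y)}{128n}\ge\frac\kappa{256n}.$$
Summing over the $k=n^2$ indices $r$ gives at least $n\kappa/256=4\kappa$. This contradicts (6). ∎

We can now determine both minimax regrets.

**Theorem 3.** *For every finite L♮-convex set $\mathcal K$ with $|\mathcal K|\ge2$ and every $T\ge1$,*
$$\mathcal R_T^{\natural}(\mathcal K)=\Theta\Bigl(\min\Bigl\{T,\sqrt{T\log\frac{|\mathcal K+\mathcal K|}{|\mathcal K|}}\Bigr\}\Bigr),\qquad\mathcal R_T^{\rm sub}(\mathcal K)=\Theta\bigl(\min\{T,\sqrt{T\log|\mathcal K|}\}\bigr).$$
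*All implied constants are absolute.*

*Proof.* The upper bounds follow from Theorems 1 and 2 and from $R_T\le T$.

If $w\le\kappa/92$, apply Lemmas 5 and 7 with $B=D$. Otherwise let $W$ be an antichain of $Q$ of size $w$. The elements strictly below some element of $W$ form an ideal, and adding any subset of $W$ gives an ideal again. So Lemma 6 applies. In both cases,
$$\mathcal R^\natural_T(\mathcal K)\ge2^{-26}\min\{T,\sqrt{T\log\Delta}\}.\tag{7}$$
Since $\Delta\ge\sigma$, this proves the first formula.

For the second, let $\mathcal K'\subseteq\{0,1\}^P$ consist of the characteristic vectors of the ideals of the poset $P$ from Section 3.1. This set is L♮-convex and is isomorphic to $\mathcal K$ as a lattice. By (F2), $\mathcal R_T^{\rm sub}(\mathcal K)=\mathcal R_T^\natural(\mathcal K')$. The cell of $\mathcal K'$ at the origin has $|\mathcal K|$ points, so (7) applied to $\mathcal K'$ finishes the proof. ∎

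**Corollary 1.** *For $T\ge\log|\mathcal K|$,*
$$\frac{\mathcal R_T^{\rm sub}(\mathcal K)}{\mathcal R_T^{\natural}(\mathcal K)}=\Theta\Bigl(\sqrt{\frac{\log|\mathcal K|}{\log\sigma}}\Bigr)=O\bigl(\sqrt{\log(N+1)}\bigr).$$

*Proof.* Combine Theorem 3 with Lemma 1. ∎

## 5 Applications

We evaluate the two rates in the pricing and scheduling settings discussed in [18]. The lower bounds below refer to the full classes of costs, not to a particular demand or queueing model.

### 5.1 Pricing of Substitutes

Suppose that each of $d$ items has $N+1$ increasing price levels, and that $z_i$ is the level chosen for item $i$. If demand is linear with nonnegative cross-price effects, the negative profit is submodular in $z$. It need not be L♮-convex.

Without further rules, $\mathcal K=\{0,\dots,N\}^d$ and $\sigma=\bigl(\frac{2N+1}{N+1}\bigr)^d$. For $T\ge d\log(N+1)$, the minimax regret is $\Theta(\sqrt{dT\log(N+1)})$ for submodular costs and $\Theta(\sqrt{dT})$ for L♮-convex costs. Boxes therefore attain the largest gap allowed by Corollary 1.

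Rules that bound differences of levels keep $\mathcal K$ L♮-convex. Under any such rules, Algorithm 1 attains the optimal order of regret for submodular costs in polynomial time. It revises the prices only $O(\sqrt{T\log|\mathcal K|})$ times in expectation.

### 5.2 Shift Scheduling with a Limited Workforce

Suppose that at most $N$ operators are assigned to $d$ shifts, with $y_i$ operators on shift $i$, and that the costs are multimodular in $y$. In the partial sums $z_i=y_1+\dots+y_i$, the costs become L♮-convex on
$$\mathcal K=\{z\in\mathbb Z^d:0\le z_1\le\dots\le z_d\le N\}.$$
The sumset $\mathcal K+\mathcal K$ is the same set with $2N$ in place of $N$. Hence
$$\ln\sigma=\sum_{i=1}^d\ln\Bigl(1+\frac N{N+i}\Bigr)=\Theta\bigl(N\ln(1+d/N)\bigr).$$
The minimax regret is therefore $\Theta(\min\{T,\sqrt{TN\log(1+d/N)}\})$. For a small workforce it depends only logarithmically on the number of shifts. Once $N\ge d$, its order no longer depends on the workforce.

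## 6 Conclusions

We determined what discrete midpoint convexity adds to submodularity in online minimization with bounded costs. On every L♮-convex set, it replaces $\log|\mathcal K|$ in the minimax regret by the logarithm of the doubling constant. The submodular rate is attained in polynomial time on every distributive lattice given by its poset. The same algorithm attains the L♮-convex rate on domains of bounded width. It remains open whether that rate can be attained in polynomial time for all widths.
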